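# Selecting Few Opinion Leaders Almost Optimally: A Polynomial Shortlist for Normalized Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Friedkin–Johnsen dynamics on a social network with $n$ nodes and $m$ edges. Opinion maximization (OM) fixes $k$ leaders at opinion 1 to raise the overall opinion, and opinion minimization (OMin) fixes them at 0 to lower it. Both problems are posed for $k\ll n$. Yet the known ratio for OM has stayed at $1-1/e$, and it implies no relative guarantee for OMin.

We show that few leaders can be selected almost optimally. On *normalized* networks (undirected, with weights at most 1), a randomized algorithm with $\widetilde O(m+n)\cdot(k/\epsilon)^{O(1)}$ expected time finds a shortlist of $(k/\epsilon)^{O(1)}$ nodes that contains a $(1+\epsilon)$-approximate solution of OMin. Searching it takes $(k/\epsilon)^{O(k)}$ further time. The same holds for OM with ratio $1-\epsilon$. On directed networks with arbitrary nonnegative weights, we obtain ratio $1-\epsilon$ for OM in randomized time $(k/\epsilon)^{O(k^2)}$ times a polynomial.

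Two lower bounds hold already on normalized networks. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis, and for unrestricted $k$, OMin is NP-hard to approximate within $n^{1/13}$.

## 1 Introduction

A campaign on a social network can usually afford only a few opinion leaders (OLs), so it matters which ones it recruits. [Gionis *et al.*, 2013] formalized this choice as the opinion maximization (OM) problem under the Friedkin–Johnsen (FJ) model [Friedkin and Johnsen, 1990]. They proved that OM is NP-hard and that the greedy algorithm achieves ratio $1-1/e$.

[Liu *et al.*, 2026] recast OM as opinion minimization (OMin). They work with $k\ll n$ on undirected networks with weights at most 1, which we call *normalized*. Their algorithm DDEA takes $\widetilde O(kmn)$ expected time and obtains nearly a $1-1/e$ fraction of the best possible decrease of the overall opinion.

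Two questions remain. The first is whether $1-1/e$ is the limit when $k$ is small. For maximum coverage it is: under Gap-ETH, any better constant ratio essentially requires trying all $k$-subsets [Manurangsi, 2020]. The second is whether the OMin objective itself can be approximated. OM and OMin have corresponding optima, but their ratios do not correspond. If the optimum leaves 1% of the initial opinion, the greedy guarantee still allows 37% to remain.

We answer both questions. We first express the decrease of the overall opinion as a capacity. We then prove a packing theorem: a node set of small capacity contains few nodes that behave differently over long times, however large the set is. In a normalized network, short-time interactions between distinct nodes are negligible, so a few representatives of each behavior suffice. In a general network these interactions matter, and we apply the packing theorem at every time scale.

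Our contributions are as follows. All algorithms are randomized, and their running times are expectations.

- **A polynomial shortlist.** On normalized networks, we find in $\widetilde O(m+n)\cdot(k/\epsilon)^{O(1)}$ time a set of $(k/\epsilon)^{O(1)}$ nodes containing a near-optimal OL set. With $(k/\epsilon)^{O(k)}$ further time, this gives ratio $1+\epsilon$ for OMin and $1-\epsilon$ for OM (Theorem 4). For fixed $\epsilon$, the total time is nearly linear when $k\le c\log n/\log\log n$ for a small constant $c>0$.
- **An approximation scheme for all networks.** On directed networks with arbitrary nonnegative weights, we achieve ratio $1-\epsilon$ for OM in $(k/\epsilon)^{O(k^2)}$ times polynomial time (Theorem 5).
- **Lower bounds.** On normalized networks, the Exponential Time Hypothesis (ETH) excludes schemes with running time $f(k)(n/\epsilon)^{o(k)}$ (Theorem 6). For unrestricted $k$, OMin on these networks is NP-hard to approximate within $n^{1/13}$. Under the Unique Games Conjecture (UGC), its simple polynomial-time ratio $k+1$ is NP-hard to improve to $k^{1-\gamma}$ for any fixed $\gamma>0$ (Theorem 7).

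## 2 Related Work

**Leader selection in social networks.** Work following [Gionis *et al.*, 2013] includes greedy methods for stubborn agents [Hunter and Zaman, 2022] and the accelerated greedy method of [Liu *et al.*, 2026]. To our knowledge, no published algorithm for OM attains ratio $1-\epsilon$ in $f(k,\epsilon)n^{O(1)}$ time. Changing internal opinions instead gives a linear objective, for which sublinear algorithms are known [Sun *et al.*, 2026]. Influence maximization can now be approximated in nearly linear time for every budget, with ratio $1-1/e-\epsilon$ [Seddighin, 2026; Zhang, 2026].

**Parameterized approximation of coverage.** OM is a weighted coverage problem whose elements are random-walk paths. Parameterized approximation schemes are known for vertex coverage [Marx, 2008; Manurangsi, 2019], bounded frequency [Skowron and Faliszewski, 2013], bounded VC-dimension [Badanidiyuru *et al.*, 2012; Bhore *et al.*, 2026], and biclique-free systems [Jain *et al.*, 2023]. None of these conditions holds here, since in a complete graph every nonempty node set is the range of a path. Our shortlist is analogous to a lossy kernel [Lokshtanov *et al.*, 2017].

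**Borrowed techniques.** The capacity identities below are classical potential theory [Kemeny *et al.*, 1976]. Exchanging a solution into a prefix of top-ranked nodes follows the vertex coverage schemes. Section 7 combines random separation [Cai *et al.*, 2006] with the Poisson process of paths used in random interlacements [Sznitman, 2010]. Its dynamic program is in the spirit of twin-width algorithms [Bonnet *et al.*, 2022].

## 3 Preliminaries

**Social networks.** A network has node set $V$ and a nonnegative rational weight matrix $A=(a_{uv})$ with zero diagonal. Let $d_u=\sum_v a_{uv}$ and $M=I+\operatorname{diag}(d)-A$. The network is *normalized* if $a_{uv}=a_{vu}\le1$ for all $u,v$. Inequalities between vectors or matrices are entrywise. Throughout, $0<\epsilon\le1/2$, and $\widetilde O$ hides polylogarithmic factors.

**Opinion maximization and minimization.** Each node has an internal opinion $s_u\in[0,1]$. At equilibrium, every node that is not an OL expresses
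$$z_u=\frac{s_u+\sum_v a_{uv}z_v}{1+d_u}.$$

**Problem 1 (OM [Gionis *et al.*, 2013]).** *Choose a set $L$ of $k$ nodes, held at opinion 1, to maximize $\mathcal F(L)=\sum_u z_u$.*

**Problem 2 (OMin [Liu *et al.*, 2026]).** *Choose a set $L$ of $k$ nodes, held at opinion 0, to minimize $\mathcal H(L)=\sum_u z_u$.*

Let $M_L$ be $M$ with the rows and columns of $L$ deleted. Then $\mathcal H(L)=\mathbf 1^\top M_L^{-1}s_{V\setminus L}$. Every equilibrium opinion is nonincreasing in $L$, so sets with fewer than $k$ nodes may be padded. Write $L^o$ for an optimal set and $\mathcal D(L)=\mathcal H(\emptyset)-\mathcal H(L)$ for the decrease.

If $\mathcal D$ is computed for the opinions $\mathbf 1-s$, then $\mathcal F(L)=\mathcal F(\emptyset)+\mathcal D(L)$. Hence ratio $1-\epsilon$ for $\mathcal D$ implies ratio $1-\epsilon$ for OM.

**Computational tools.** Nearly linear time bounds count arithmetic operations.

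**Lemma 1 (Linear Solver [Spielman and Teng, 2014]).** *Let $N$ be a symmetric, positive definite, diagonally dominant matrix with $O(m+n)$ nonzero entries. Given $b$ and $\delta\in(0,1/2]$, one can find $x$ with $\|x-N^{-1}b\|_N\le\delta\|N^{-1}b\|_N$ in $\widetilde O((m+n)\log(1/\delta))$ expected time, where $\|x\|_N^2=x^\top Nx$.*

**Lemma 2 (Sketches [Achlioptas, 2003; Indyk, 2006]).** *Fix at most $n^2$ vectors $x$. Each of the following holds for all of them with probability at least $1-n^{-3}$.*

- *Over $O(\delta^{-2}\log n)$ independent random sign vectors $g$, the mean of $\langle g,x\rangle^2$ is $(1\pm\delta)\|x\|_2^2$.*
- *Over $O(\log n)$ vectors $g$ with independent standard Cauchy entries, the median of $|\langle g,x\rangle|$ is within a factor 2 of $\|x\|_1$.*

## 4 Problem Reformulation

**Capacity.** Call a matrix $Q$ *doubly dominant* if it is nonsingular, its off-diagonal entries are nonpositive, $Q\mathbf 1\ge0$, and $Q^\top\mathbf 1\ge0$. Its inverse $K=Q^{-1}$ is nonnegative.

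Consider the walk that moves from $u$ to $v\ne u$ with probability $|Q_{uv}|/Q_{uu}$ and otherwise stops. Starting it from the measure $Q^\top\mathbf 1$ gives a finite measure $\mu$ on finite paths. Define $\operatorname{cap}(U)$ as the $\mu$-mass of the paths that visit $U$. This function is monotone and subadditive.

Let $h_U(w)$ be the probability that the walk from $w$ visits $U$. The *equilibrium vector* $x_U=Qh_U$ vanishes outside $U$ by first-step analysis. It is nonnegative on $U$, where $h_U$ takes its maximum value 1. Therefore
$$h_U=Kx_U,\qquad \operatorname{cap}(U)=\mathbf 1^\top x_U=\mathbf 1^\top (K_{UU})^{-1}\mathbf 1. \tag{1}$$
In particular, $Q$ and $Q^\top$ define the same capacity. Applying (1) to singletons, for both matrices, gives
$$\operatorname{cap}(v)=1/K_{vv},\qquad h_v(u)=K_{uv}/K_{vv},\qquad K_{uv}\le\min\{K_{uu},K_{vv}\}. \tag{2}$$
The Schur complement $(K_{UU})^{-1}$ is again doubly dominant. Its off-diagonal entries are nonpositive, and its row and column sums are the equilibrium vectors for $Q$ and $Q^\top$.

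**Lemma 3.** *Let $x\ge0$ and $\lambda>0$.*

*(a) If $x$ is supported on $U$ and $Kx\le\lambda$ on $U$, then $\operatorname{cap}(U)\ge\mathbf 1^\top x/\lambda$.*

*(b) If $Kx\ge\lambda$ on $U$, then $\operatorname{cap}(U)\le\mathbf 1^\top x/\lambda$.*

*(c) For every $v$, the set $\{w:\max\{K_{wv},K_{vw}\}\ge\lambda\}$ has capacity at most $2/\lambda$.*

*Proof.* Let $x^*$ be the equilibrium vector of $U$ for $Q^\top$. The vector $K^\top x^*$ is at most 1 everywhere and equals 1 on $U$. Thus $x^{*\top}Kx\le\mathbf 1^\top x$, with equality if $x$ is supported on $U$. Since $x^*\ge0$ is supported on $U$ and sums to $\operatorname{cap}(U)$, (a) and (b) follow. For (c), apply (b) with $x=e_v$ to $Q$ and to $Q^\top$. □

**Capacity form of OMin.** Suppose that a set $B$ of OLs has already been chosen and $\mathcal H(B)>0$. A node with equilibrium opinion 0 keeps that opinion when more OLs are added. We may therefore treat all such nodes as members of $B$, at no cost to the budget. Put
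$$G=M_B^{-1},\qquad z=Gs_{V\setminus B}>0,\qquad y=G^\top\mathbf 1>0.$$

**Theorem 1 (Capacity Form).** *The matrix $Q=\operatorname{diag}(z)M_B^\top\operatorname{diag}(y)$ is doubly dominant, and $\mathcal H(B)-\mathcal H(B\cup U)=\operatorname{cap}(U)$ for all $U\subseteq V\setminus B$. If the network is normalized, then*
$$(Q\mathbf 1)_u>0\quad\text{and}\quad |Q_{uv}|\le(Q\mathbf 1)_u\qquad\text{for all }u\ne v. \tag{3}$$

*Proof.* We have $Q\mathbf 1=z$ and $(Q^\top\mathbf 1)_u=y_us_u$. Padded with zeros, $M_{B\cup U}^{-1}$ equals $G-G_{\cdot U}(G_{UU})^{-1}G_{U\cdot}$. The decrease is therefore $y_U^\top(G_{UU})^{-1}z_U$. This equals (1), because $K_{uv}=G_{vu}/(y_uz_v)$.

In a normalized network, $M_B$ is symmetric and $M_B\mathbf 1\ge\mathbf 1$, so $y\le\mathbf 1$. Hence $|Q_{uv}|=z_ua_{vu}y_v\le z_u$. □

We now fix notation for maximizing capacity over sets of at most $k$ nodes. Let $\mathrm{OPT}$ be the maximum, and put
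$$\eta=\frac{\epsilon}{8k}.$$
Scale $Q$ so that $1/2\le\max_v\operatorname{cap}(v)\le1$. Let $W$ contain all nodes of capacity at least $2\eta$ and no node of capacity below $\eta$. Thus
$$1\le K_{vv}\le1/\eta\qquad(v\in W).$$
Let $O=\{o_1,\dots,o_r\}$ be the intersection of an optimal set with $W$.

**Lemma 4.** *If nodes $v_1,\dots,v_r$, not necessarily distinct, satisfy $K_{v_iv_j}\le K_{o_io_j}+4\eta$ for all $i,j$, then $\operatorname{cap}(\{v_1,\dots,v_r\})\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* By subadditivity, $\operatorname{cap}(O)\le k$ and $\operatorname{cap}(O)\ge\mathrm{OPT}-2k\eta\ge(1-\epsilon/2)\mathrm{OPT}$. Let $x=\sum_i x_O(o_i)e_{v_i}$. Then $\mathbf 1^\top x=\operatorname{cap}(O)$, and $(Kx)_{v_i}\le1+4k\eta=1+\epsilon/2$ for every $i$. Apply Lemma 3(a). □

**Relative error for OMin.** Normalization lets us pass from the decrease to the remaining opinion.

**Lemma 5.** *In a normalized network, let $\sigma$ be the sum of the $n-k$ smallest internal opinions, and let $B=\{v:s_v>(k+1)\sigma\}$. Then $B\subseteq L^o$ and $\mathcal H(B)\le(k+1)^3\mathcal H(L^o)$. Moreover, the $k$ nodes of largest internal opinion give ratio $k+1$ for OMin.*

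*Proof.* For $|L|\le k$ we have $\mathbf 1\le M_L\mathbf 1\le(k+1)\mathbf 1$. Multiplying by $M_L^{-1}\ge0$ and using symmetry gives
$$\frac1{k+1}\sum_{v\notin L}s_v\le\mathcal H(L)\le\sum_{v\notin L}s_v. \tag{4}$$
So the top $k$ nodes have value at most $\sigma$, while $\mathcal H(L^o)\ge\sigma/(k+1)$. A set omitting a node of $B$ has value above $\sigma$, so $B\subseteq L^o$. Finally, $\mathcal H(B)\le\sigma+k(k+1)\sigma\le(k+1)^2\sigma$. □

## 5 Bounded Packing of Signatures

By Lemma 4, we need to understand the entries of $K$. We split each entry into a short-time part and a long-time part.

Let $\Lambda$ be a nonnegative diagonal matrix, which acts as a clock that stops the walk early. The matrix $Q+\Lambda$ is doubly dominant. Denote its inverse by $K^\Lambda$ and its capacity by $\operatorname{cap}^\Lambda$. The long-time part of $K$ is
$$R^\Lambda=K-K^\Lambda=K^\Lambda\Lambda K=K\Lambda K^\Lambda\ge0.$$
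The *signature* $\phi(v)$ is the concatenation of row $v$ of $K^\Lambda\Lambda$ and column $v$ of $\Lambda K^\Lambda$. It records where the clock stops the walk from $v$, run forward and backward. Define
$$\rho(u,v)=\|\phi(u)-\phi(v)\|_1.$$

**Lemma 6.** *For $u,u',v,v'\in W$, we have $|R^\Lambda_{uv}-R^\Lambda_{u'v'}|\le(\rho(u,u')+\rho(v,v'))/\eta$.*

*Proof.* The difference equals
$$(e_u-e_{u'})^\top K^\Lambda\Lambda\,(Ke_v)+(e_{u'}^\top K)\,\Lambda K^\Lambda(e_v-e_{v'}).$$
By (2), all entries of $Ke_v$ and $e_{u'}^\top K$ lie in $[0,1/\eta]$. □

Signatures have up to $2n$ coordinates. Nevertheless, capacity bounds their packing number independently of $n$.

**Theorem 2 (Bounded Packing).** *Let $C\ge1$ and $0<\theta\le1$. Suppose that $U\subseteq W$ has $\operatorname{cap}^\Lambda(U)\le C$ and that $\rho(u,v)\ge\theta$ for all distinct $u,v\in U$. Then*
$$|U|\le\Big(\frac{3C}{\eta\theta}\Big)^2.$$

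*Proof.* Let $P=(K^\Lambda_{UU})^{-1}$ and $\omega=\sum_{u\ne v}|P_{uv}|$. We bound $\omega$ from both sides.

Since $1=\sum_vP_{uv}K^\Lambda_{vu}\le P_{uu}/\eta$, every diagonal entry of $P$ is at least $\eta$. Also $\mathbf 1^\top P\mathbf 1\le C$. Hence
$$\omega\ge\eta|U|-C. \tag{5}$$

For the upper bound, view each coordinate of the signature as a vector $f\in\mathbb R^U$. A coordinate in the first half has the form $f=\Lambda_{\xi\xi}K^\Lambda_{U\xi}$ for a node $\xi$. We claim that $b=Pf$ is nonnegative. For $\xi\in U$, it equals $\Lambda_{\xi\xi}e_\xi$. For $\xi$ in the complement $\bar U$, the claim follows from
$$PK^\Lambda_{U\bar U}=-Q_{U\bar U}\big((Q+\Lambda)_{\bar U\bar U}\big)^{-1}\ge0.$$
Put $\beta_f=\mathbf 1^\top b$. Since $f=K^\Lambda_{UU}b$ and $K^\Lambda_{UU}\le1/\eta$,
$$f^\top Pf=f^\top b\le\beta_f^2/\eta. \tag{6}$$
The vectors $f$ of the first half sum to $(K^\Lambda\Lambda\mathbf 1)_U\le\mathbf 1$. As $\mathbf 1^\top P\ge0$, their values $\beta_f$ sum to at most $\mathbf 1^\top P\mathbf 1\le C$.

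Transposing gives the same conclusions for the second half, with $b=P^\top f$. So (6) holds for every coordinate, and $\sum_f\beta_f\le2C$. A coordinate with $\beta_f=0$ vanishes on $U$, and we omit it.

For distinct $u,v\in U$, the Cauchy–Schwarz inequality gives
$$\theta^2\le\Big(\sum_f|f_u-f_v|\Big)^2\le2C\sum_f\frac{(f_u-f_v)^2}{\beta_f}.$$
Because $P$ is doubly dominant, $f^\top Pf\ge\frac12\sum_{u\ne v}|P_{uv}|(f_u-f_v)^2$. Combining these inequalities with (6),
$$\frac{\omega\theta^2}{4C}\le\sum_f\frac{f^\top Pf}{\beta_f}\le\frac{2C}{\eta}.$$
Now (5) yields $|U|\le C/\eta+8C^2/(\eta\theta)^2\le9C^2/(\eta\theta)^2$. □

## 6 Shortlist Algorithm for Normalized Networks

In this section $Q$ satisfies (3). We use the clock
$$\Lambda=q\operatorname{diag}(Q\mathbf 1),\qquad q=\eta^{-2}.$$
It makes short-time interactions negligible while increasing capacity only polynomially.

**Lemma 7.** *For distinct $u,v\in W$, we have $K^\Lambda_{uv}\le\eta$. For every set $U$, we have $\operatorname{cap}^\Lambda(U)\le(1+q)\operatorname{cap}(U)$.*

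*Proof.* Let $f=K^\Lambda e_v$, and let $u$ maximize $f$ among all nodes other than $v$. Row $u$ of $(Q+\Lambda)f=e_v$ reads
$$0=(1+q)(Q\mathbf 1)_uf_u+\sum_{w\ne u}|Q_{uw}|(f_u-f_w)\ge(1+q)(Q\mathbf 1)_uf_u-|Q_{uv}|f_v.$$
By (3), $f_u\le f_v/(1+q)\le\eta$.

Next, let $x$ be the equilibrium vector of $U$ for $Q+\Lambda$. Then
$$Kx=K^\Lambda x+K\Lambda K^\Lambda x\le\mathbf 1+qKQ\mathbf 1=(1+q)\mathbf 1,$$
and Lemma 3(a) applies. □

Algorithm 1 builds the shortlist. Its conditions have slack, so that they can be met from estimates, as shown in the proof of Theorem 4.

> **Algorithm 1** Shortlist
>
> **Input:** a matrix $Q$ satisfying (3); budget $k$; error $\epsilon$.
>
> 1. Order $W$ so that $K_{uu}\le K_{vv}+\eta$ whenever $u$ precedes $v$.
> 2. Take a prefix $T$ with $\operatorname{cap}(T)\le4k/\eta$ such that $T=W$ or $\operatorname{cap}(T)>2k/\eta$.
> 3. Partition $T$ into classes, each with a center. Every node must be within $\rho$-distance $\eta^2/2$ of its center, and distinct centers must be at distance at least $\eta^2/20$.
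> 4. Return the set $S$ formed by the first $k$ nodes of each class, or the whole class if it is smaller.

**Theorem 3 (Size and Quality of the Shortlist).** *The set $S$ has $O(k^{15}\epsilon^{-12})$ nodes. It contains a set of at most $k$ nodes with capacity at least $(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Lemma 7 gives $\operatorname{cap}^\Lambda(T)\le8k/\eta^3$. By Theorem 2, there are $O(k^2\eta^{-12})$ centers, which proves the size bound. We move $O$ into $S$ in two steps.

First keep the nodes of $O\cap T$ and replace the others one at a time. If a replacement is needed, then $\operatorname{cap}(T)>2k/\eta$. By Lemma 3(c) and subadditivity, some $w\in T$ has $K_{wv},K_{vw}<\eta$ for every node $v$ kept or chosen so far. This $w$ differs from those nodes, since $K_{vv}\ge1$. It also precedes the node that it replaces. We obtain distinct $u_1,\dots,u_r\in T$ with
$$K_{u_iu_j}\le K_{o_io_j}+\eta\qquad\text{for all }i,j.$$

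Next, within each class, replace the $j$-th earliest of the nodes $u_i$ by the $j$-th node of the class. This gives distinct $v_1,\dots,v_r\in S$ with $\rho(u_i,v_i)\le\eta^2$ and $K_{v_iv_i}\le K_{u_iu_i}+\eta$. For $i\ne j$, Lemmas 6 and 7 give
$$K_{v_iv_j}\le\eta+R^\Lambda_{v_iv_j}\le3\eta+R^\Lambda_{u_iu_j}\le3\eta+K_{u_iu_j}.$$
Lemma 4 completes the proof. □

**Theorem 4 (Guarantee on Normalized Networks).** *On a normalized network, a randomized algorithm computes a shortlist of $(k/\epsilon)^{O(1)}$ nodes in $\widetilde O(m+n)\cdot(k/\epsilon)^{O(1)}$ expected time. In $(k/\epsilon)^{O(k)}$ further time, it selects a subset $L$ of at most $k$ nodes. With probability at least $1-1/n$,*
$$\mathcal H(L)\le(1+\epsilon)\mathcal H(L^o)\qquad\text{and}\qquad\mathcal D(L)\ge(1-\epsilon)\mathcal D(L^o).$$

*Proof.* Take $B$ from Lemma 5. If $|B|=k$ or $\mathcal H(B)=0$, return $B$. Otherwise, form $Q$ as in Theorem 1. Run Algorithm 1 with budget $k-|B|$ and error $\epsilon'=\epsilon/(2(k+1)^3)$. The shortlist is $B\cup S$.

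We show below how to select $U\subseteq S$ within this budget with $\operatorname{cap}(U)\ge(1-2\epsilon')\mathrm{OPT}$. Since $B\subseteq L^o$, the set $L=B\cup U$ then satisfies
$$\mathcal H(L)-\mathcal H(L^o)\le2\epsilon'\big(\mathcal H(B)-\mathcal H(L^o)\big)\le\epsilon\min\{\mathcal H(L^o),\mathcal D(L^o)\}.$$
In the rest of the proof, $k$ and $\eta$ denote the parameters of this call.

*Precision.* Rescale $s_{V\setminus B}$ to have maximum 1. The eigenvalues of $M_B$ lie in $[1,2n]$, and $y_v,G_{vv}\in[1/n,1]$. Before $Q$ is scaled, $\operatorname{cap}(v)=y_vz_v/G_{vv}$, which is at least $1/n$ when $s_v=1$. Hence $z_v\ge\eta/n^2$ on $W$.

Every divisor below is therefore at least $(\eta/n)^{O(1)}$, and every system matrix has eigenvalues between 1 and $(n/\eta)^{O(1)}$. The Cauchy variables are at most $n^{O(1)}$ in absolute value with probability $1-n^{-3}$. Thus Lemma 1 with $\delta=(\eta/n)^{O(1)}$ makes all numerical errors smaller than any prescribed power of $\eta/n$.

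*Step 1.* Two solves give $y$ and $z$. As in [Spielman and Srivastava, 2011], write $M_B=E^\top E$, where $E$ has $O(m+n)$ nonzero entries. Then $G_{vv}=\|EGe_v\|_2^2$. By Lemma 2, $O(\eta^{-4}\log n)$ solves estimate all $G_{vv}$ within a factor $1\pm\eta^2/10$. This suffices to choose the scaling, the set $W$, and the order.

*Step 2.* One solve evaluates the capacity of a prefix through Theorem 1, as in the estimation scheme of [Liu *et al.*, 2026]. Use estimates with error at most 1. If the estimate for $W$ is at most $3k/\eta$, take $T=W$. Otherwise, binary search finds two consecutive prefixes whose estimates cross $3k/\eta$. The longer one is a valid $T$, since one node adds at most 1 to the capacity.

*Step 3.* Let $G'=(M_B+q\operatorname{diag}(y)^{-1})^{-1}$. The two halves of $\phi(v)$ have coordinates
$$\frac{qG'_{v\xi}}{y_v}\qquad\text{and}\qquad\frac{qG'_{v\xi}z_\xi}{z_vy_\xi}.$$
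So two solves give $\langle g,\phi(v)\rangle$ for all $v\in T$. By Lemma 2, $O(\log n)$ solves provide estimates satisfying
$$\rho/2-\eta^2/20\le\tilde\rho\le2\rho+\eta^2/20.$$
Scan $T$. Assign each node to a center with $\tilde\rho\le\eta^2/5$, or make it a new center if there is none. This meets both distance conditions. If the number of centers exceeds the bound in the proof of Theorem 3, an estimate has failed and we stop.

*Selection.* One solve per node of $S$ gives a matrix $\tilde K$ with $K\le\tilde K\le K+\eta$ on $S\times S$. For each $U\subseteq S$ with $|U|\le k$, compute
$$\max\{\mathbf 1^\top x: x\ge0,\ \tilde K_{UU}x\le\mathbf 1\},$$
and take the best $U$. This value is at most $\operatorname{cap}(U)$ by Lemma 3(a). It is at least $\operatorname{cap}(U)/(1+k\eta)$, since $x_U/(1+k\eta)$ is feasible. The selected set therefore has capacity at least $(1-2\epsilon')\mathrm{OPT}$. □

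## 7 Multiscale Algorithm for General Networks

Without (3), Lemma 7 is unavailable. We therefore build the solution from groups of nodes, joining them at the time scale where they begin to interact.

Apply Theorem 1 with no OLs chosen in advance, and compute $K$ exactly. Replace $K$ by $K_{WW}$ and $Q$ by its inverse. By (1), this preserves the capacities of subsets of $W$. Put
$$\tau=\frac{\eta}{8k},\qquad\theta=\frac{\eta^2}{4k},\qquad q_t=\frac{2^{1-t}}{\tau}\quad(0\le t\le J),$$
where $J=O(\log(nk/\epsilon))$ is the first index with $q_J\le\eta^3/n$. Write $K^t,R^t,\operatorname{cap}^t,\mu^t,\rho_t$ for the objects defined by the clock $q_tI$.

Let $\Gamma_t$ be the graph on $W$ that joins $u$ and $v$ when $\max\{K^t_{uv},K^t_{vu}\}\ge\tau$. Loops are allowed. By (2), every node with a neighbor has a loop. Let $E_t(v,\ell)$ be the set of endpoints of walks of length $\ell$ from $v$ in $\Gamma_t$.

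**Lemma 8.** *The graph $\Gamma_0$ has no edges, and $R^J\le\eta$. For $t<J$:*

*(a) $\Gamma_t\subseteq\Gamma_{t+1}$ and $\rho_{t+1}\le\rho_t$.*

*(b) For each $v$, one can find in polynomial time a set $\mathcal N_t(v)$ of $(k/\epsilon)^{O(k)}$ nodes such that every node of $E_{t+1}(v,2k)$ is within $\rho_t$-distance $\theta$ of one of them.*

*Proof.* The row and column sums of $q_tK^t$ are at most 1. Hence $K^0\le\tau/2$. Also $R^J=q_JK^JK\le q_Jn/\eta^2\le\eta$.

The matrices $K^t$ commute, and
$$K^{t+1}=(I+q_{t+1}K^{t+1})K^t. \tag{7}$$
So $K^{t+1}\ge K^t$. Moreover, $q_{t+1}K^{t+1}$ is $q_tK^t$ multiplied, on either side, by $\frac12(I+q_{t+1}K^{t+1})$. This factor is nonnegative with row and column sums at most 1, so it does not increase $\ell_1$-distances. This proves (a).

For (b), we first show that at every scale $t\le J$,
$$\operatorname{cap}^t(E_t(v,\ell))\le\Big(\frac2{\tau\eta}\Big)^\ell.$$
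The case $\ell=1$ is Lemma 3(c). If $u\in U$ and $K^t_{wu}\ge\tau$, then at scale $t$ we have $h_U(w)\ge h_u(w)\ge\tau\eta$. By (1) and Lemma 3(b), the set of all such $w$ has capacity at most $\operatorname{cap}^t(U)/(\tau\eta)$. Adding the transposed bound gives the inductive step.

Next, if $x$ is an equilibrium vector at scale $t$, then (7) gives $K^{t+1}x\le2$. So $\operatorname{cap}^t\le2\operatorname{cap}^{t+1}$ by Lemma 3(a). Take $\mathcal N_t(v)$ to be a maximal subset of $E_{t+1}(v,2k)$ with pairwise $\rho_t$-distances at least $\theta$. Theorem 2 bounds its size. □

The next lemma prevents independently chosen groups from interacting over short times.

**Lemma 9 (Random Separation).** *For each $t$, one can sample $X,Y\subseteq W$ in expected time polynomial in the input length and $1/\epsilon$, with the following properties.*

*(a) Always, $K^t_{uv},K^t_{vu}<\eta$ for $u\in X$ and $v\in Y$.*

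*(b) If $|U_1|,|U_2|\le k$ and no walk of length 2 in $\Gamma_t$ joins $U_1$ to $U_2$, then $U_1\subseteq X$ and $U_2\subseteq Y$ with probability at least $e^{-2k}(\eta^2/(4k))^k$.*

*Proof.* Say that $u$ and $v$, possibly equal, *conflict* if $\max\{K^t_{uv},K^t_{vu}\}\ge\eta$. Sample a Poisson process of paths with intensity $\eta\mu^t$. Let $X$ be the set of visited nodes, and let $Y$ consist of the nodes that conflict with no node of $X$. Then (a) holds.

The total mass of $\mu^t$ is at most $n(1+q_0)$. The range of a path can be sampled in at most $n$ rounds, each solving a linear system for the law of the next unvisited node. This gives the time bound.

For (b), let $U$ be the set of nodes that conflict with a node of $U_2$. Lemma 3(c) gives $\operatorname{cap}^t(U)\le2k/\eta$. With probability at least $e^{-2k}$ no sampled path visits $U$, and then $U_2\subseteq Y$.

Fix $a\in U_1$. Every $u\in U$ is adjacent to $U_2$ in $\Gamma_t$, so $K^t_{au},K^t_{ua}<\tau$. By (1), the paths that visit $a$ and then $U$ have $\mu^t$-mass at most
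$$\operatorname{cap}^t(a)\,h_U(a)\le\operatorname{cap}^t(a)\,\tau\operatorname{cap}^t(U)\le\operatorname{cap}^t(a)/4.$$
By (2), those that visit $U$ and then $a$ have mass at most
$$\operatorname{cap}^t(U)\max_{u\in U}h_a(u)\le\operatorname{cap}^t(U)\,\tau\operatorname{cap}^t(a)\le\operatorname{cap}^t(a)/4.$$
Hence the paths that visit $a$ and avoid $U$ have mass at least $\operatorname{cap}^t(a)/2\ge\eta/2$.

The sampled paths that avoid $U$ are independent of those that visit it. Split them into $k$ independent Poisson processes of equal intensity, and assign a different one to each $a\in U_1$. Each visits its node with probability at least $1-e^{-\eta^2/(2k)}\ge\eta^2/(4k)$. □

**Hierarchy of an optimal set.** Link indices $i,j\in\{1,\dots,r\}$ at scale $t$ if a walk of length 2 in $\Gamma_t$ joins $o_i$ and $o_j$. Let $\Pi_t$ be the partition into connected components of this relation. Then $\Pi_0$ consists of singletons, and the partitions coarsen as $t$ grows.

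Their blocks form a laminar family $\mathcal T$ with at most $2k$ members. Let $t(\alpha)$ be the last scale at which $\alpha$ is a block. All children of a non-singleton block have the same last scale, which is less than $J$. The maximal blocks have last scale $J$.

A *guess* specifies $r$, $\mathcal T$, the scales $t(\alpha)$, and the numbers $c_{ij}$ obtained by rounding $K_{o_io_j}$ up to multiples of $\eta$. There are at most $(k/\epsilon)^{O(k^2)}(J+1)^{2k}$ guesses. Since $(\ln n)^{2k}\le(2k)!\,n$, this is at most $(k/\epsilon)^{O(k^2)}n$.

> **Algorithm 2** Multiscale Search (one trial for one guess)
>
> 1. Independently for each $\alpha\in\mathcal T$, sample $(X_\alpha,Y_\alpha)$ by Lemma 9 at scale $t(\alpha)$. Put $W_i=\bigcap_{\alpha\ni i}X_\alpha\cap\bigcap_{\alpha\not\ni i}Y_\alpha$.
> 2. For each $i$, form the list $\mathcal L(\{i\})=\{v\in W_i:K_{vv}\le c_{ii}\}$.
> 3. Process the non-singleton blocks $\alpha$ from the bottom up. Let $t$ be the last scale of the children of $\alpha$. For every $v\in W$ and every tuple $(w_i)_{i\in\alpha}$ with entries in $\mathcal N_t(v)$:
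>    - For each child $\alpha'$, pick any tuple $(u_i)_{i\in\alpha'}\in\mathcal L(\alpha')$ with $\rho_t(u_i,w_i)\le(2|\alpha'|+1)\theta$ for all $i\in\alpha'$.
>    - If all picks exist and $K_{u_iu_j}\le c_{ij}+2\eta$ for all $i,j\in\alpha$, add their concatenation to $\mathcal L(\alpha)$.
> 4. If every maximal block has a nonempty list, take one tuple from each and return their nodes.

**Theorem 5 (Guarantee on General Networks).** *On any directed network with nonnegative weights, a randomized algorithm finds a set $L$ of at most $k$ nodes such that $\mathcal D(L)\ge(1-\epsilon)\mathcal D(L^o)$ with probability at least $1-1/n$. Its expected time is $(k/\epsilon)^{O(k^2)}$ times a polynomial in the input length. The same guarantee follows for OM.*

*Proof.* Consider the correct guess. By Lemma 9, with probability $(\epsilon/k)^{O(k^2)}$ we have $o_i\in W_i$ for every $i$. Assume this event. We show by induction that every list $\mathcal L(\alpha)$ contains a tuple with
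$$\rho_{t(\alpha)}(u_i,o_i)\le2|\alpha|\theta\qquad(i\in\alpha). \tag{8}$$

For a singleton, take $o_i$. Now let $\alpha$ be a non-singleton block whose children have last scale $t$, and let $v$ be any $o_i$ with $i\in\alpha$. Since $\alpha$ is connected at scale $t+1$ and $v$ has a loop, all its nodes lie in $E_{t+1}(v,2k)$. So Step 3 considers a tuple $w$ with $\rho_t(w_i,o_i)\le\theta$ for all $i\in\alpha$.

By induction, every child offers a pick for this $w$. Whichever picks are made,
$$\rho_t(u_i,o_i)\le(2|\alpha'|+2)\theta\le2|\alpha|\theta\qquad(i\in\alpha').$$
Pairs within one child already pass the test. If $i\in\alpha'$ and $j\in\alpha\setminus\alpha'$, then $u_i\in X_{\alpha'}$ and $u_j\in Y_{\alpha'}$. Lemmas 6 and 9 give
$$K_{u_iu_j}=K^t_{u_iu_j}+R^t_{u_iu_j}\le\eta+R^t_{o_io_j}+4k\theta/\eta\le c_{ij}+2\eta.$$
Thus the tuple is added. It satisfies (8) by Lemma 8(a).

Step 4 therefore returns a tuple. Entries within a maximal block are at most $K_{o_io_j}+3\eta$. Entries between maximal blocks equal $K^J_{u_iu_j}+R^J_{u_iu_j}\le2\eta$. By Lemma 4, the returned set has capacity at least $(1-\epsilon)\mathrm{OPT}$.

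Every list has at most $n(k/\epsilon)^{O(k^2)}$ tuples. Run $(k/\epsilon)^{O(k^2)}\log n$ trials for each guess, and output the best set found. □

## 8 Lower Bounds

Both constructions below are normalized networks. The bounds extend to randomized algorithms under the randomized forms of the hypotheses.

**Dependence on the budget.** Under ETH, no $f(k)n^{o(k)}$-time algorithm decides whether a regular graph has an independent set of size $k$ [Cygan *et al.*, 2015, Chapters 13–14].

**Theorem 6 (Optimality of the Exponent).** *Under ETH, no algorithm with running time $f(k)(n/\epsilon)^{o(k)}$, for computable $f$, achieves ratio $1+\epsilon$ for OMin or $1-\epsilon$ for OM on normalized networks for every input $\epsilon$.*

*Proof.* Give every edge of a $d$-regular graph weight $w=1/(nk^2)$, and let $s=\mathbf 1$. The corresponding OM instance has all internal opinions 0 and $\mathcal F=\mathcal D$.

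For $|L|=k$, let $e(L)$ count the edges inside $L$, and let $b_u$ count the neighbors in $L$ of $u\notin L$. Since $M_L\mathbf 1=\mathbf 1+wb$,
$$\mathcal H(L)=n-k-w\big(kd-2e(L)\big)+w^2b^\top M_L^{-1}b.$$
The last term lies in $[0,w]$. If an independent $k$-set exists, then every $L$ with $\mathcal H(L)<\mathcal H(L^o)+w$ is independent. Either guarantee with $\epsilon=w/(2n)$ finds such a set. □

**Hardness for unrestricted budgets.** For constants $\ell>\ell'\ge1$, consider the following task. We are given an undirected graph, terminals $a,b$, and an integer $r$. It is promised that deleting some $r$ non-terminals makes $\operatorname{dist}(a,b)\ge\ell$. We must find at most $r$ non-terminals whose deletion makes $\operatorname{dist}(a,b)>\ell'$.

This task is NP-hard for $(\ell,\ell')=(6,5)$ [Baier *et al.*, 2010]. Under UGC, it is NP-hard for infinitely many $\ell$ with $\ell'=O(\sqrt\ell)$ [Lee, 2017, Theorem 1.3].

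**Theorem 7 (Inapproximability of OMin).** *On normalized networks, OMin is NP-hard to approximate within $n^{1/13}$. Under UGC, it is NP-hard to approximate within $k^{1-\gamma}$ for every fixed $\gamma>0$.*

*Proof.* Replace each terminal by $r+1$ copies with the same neighbors. Let $\nu\ge r+1$ be the resulting number of vertices. For a large constant integer $c$, put $p=\nu^{c\ell}$, $w=p^{-1/\ell}/\nu$, and $k=(r+1)p$. Build the following network.

- Replace each vertex by a *cloud* of $p$ nodes, and each edge by a complete bipartite graph with weights $w$.
- Add $p$ *hubs*, joined with weight 1 to all cloud nodes outside the $b$-clouds.
- Attach $p$ private leaves, with weight 1, to each node of the $b$-clouds.
- Set $s=1$ on the hubs, $s=\sigma:=1/(p(k+1))$ on the $a$-clouds, and $s=0$ elsewhere.

Consider the walk that stops at $u$ with probability $1/(1+d_u)$ and moves to $v$ with probability $a_{uv}/(1+d_u)$. By symmetry of $M$,
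$$\mathcal H(L)=\sum_us_u\Pr\nolimits_u[\text{the walk stops without visiting }L].$$

*Upper bound on the optimum.* Choose all hubs and the clouds of the promised deletion set. At a cloud node outside the $b$-clouds, moving to a hub is $p$ times as likely as stopping. So the walk stops before reaching a hub or a $b$-cloud with probability at most $1/p$. To reach a $b$-cloud from an $a$-cloud without visiting an OL, its first $\ell$ moves must all be between clouds. This has probability at most $(\nu w)^\ell=1/p$. Hence $\mathcal H(L^o)\le2\sigma\nu$.

*Decoding a solution.* We claim that any $L$ with $|L|\le k$ and
$$\mathcal H(L)<\frac{\sigma p}{6\nu}\Big(\frac{w}{3\nu}\Big)^{\ell'} \tag{9}$$
solves the deletion task. By (4), such an $L$ contains every hub.

Call a cloud node *spoiled* if it or one of its leaves belongs to $L$. Call a cloud *blocked* if more than $rp/(r+1)$ of its nodes are spoiled. At most $rp$ nodes are spoiled, so at most $r$ clouds are blocked. Delete the non-terminals whose clouds are blocked.

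Suppose that an $a$–$b$ path with at most $\ell'$ edges remains. Choosing unblocked copies of the terminals gives a path of clouds, each with at least $p/\nu$ unspoiled nodes. Every cloud node has $1+d_u\le3p$. So each step reaches an unspoiled node of the next cloud with probability at least $w/(3\nu)$. From the last cloud, the walk moves to a leaf and stops there with probability at least $1/6$. Summing over the unspoiled starting nodes contradicts (9). This proves the claim.

It follows that any ratio below
$$\frac{p^{1-\ell'/\ell}}{12\nu^2(3\nu^2)^{\ell'}}$$
solves the task. We have $n\le3\nu p^2$ and $k\le\nu p$. For large $c$, this threshold exceeds $n^{1/13}$ when $(\ell,\ell')=(6,5)$, and it exceeds $k^{1-\gamma}$ when $\ell'/\ell<\gamma$. □

## 9 Conclusion

The assumption $k\ll n$ changes how well opinion leaders can be selected. On normalized networks, OMin has no polynomial-time constant ratio unless P = NP. Yet a shortlist whose size is independent of $n$ contains a $(1+\epsilon)$-approximate solution, and for fixed $k$ and $\epsilon$ that solution can be found in nearly linear time. For OM, a parameterized approximation scheme exists on every network.

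These results are theoretical. We have not optimized the polynomials: the proof of Theorem 4 gives a shortlist of size $O(k^{51}\epsilon^{-12})$. Our schemes also do not improve the polynomial-time ratio for large $k$. We leave open the true size of the smallest shortlist, and whether the relative guarantee for OMin extends to arbitrary weights.
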